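\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\tl}{\operatorname{tl}}

\title{\LARGE\bf Strong Equilibria and the Complexity of\\ Behavioral Security Games on Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Behavioral Security Game of Abdallah et al., defenders spread fixed budgets over the edges of an attack graph and weight probabilities by a Prelec function with parameter $\alpha$. Pure Nash equilibria exist, and the worst ones can be very inefficient. We ask whether an efficient equilibrium exists, and whether any equilibrium can be computed. We study the basic form of the game, in which each defender has one asset and an investment $x$ makes the attack probability of an edge $e^{-x}$. For unbiased defenders ($\alpha=1$), we prove that every attack graph has a super-strong equilibrium: no coalition can help one member without hurting another. This equilibrium is Pareto optimal, and finding it is in the local search class PLS. For every fixed rational $\alpha\in(0,1)$, in contrast, a Pareto optimal equilibrium need not exist, and finding an approximate Nash equilibrium among many defenders is PPAD-complete. Hardness holds at inverse polynomial accuracy, on acyclic graphs of bounded depth where unbiased defenders would have dominant strategies. The unbiased game also becomes PPAD-complete if we allow general baseline probabilities or two assets per defender.
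\end{abstract}

\section{Introduction}

An intruder in a large networked system usually reaches a valuable asset through several intermediate components, which may belong to different operators. Attack graphs record these routes. Hota et al.~\cite{hota} formulated a game in which each operator divides a security budget among the edges of such a graph. Abdallah et al.~\cite{abdallah} added Prelec's model~\cite{prelec} of the way people distort probabilities, and later experiments with human subjects supported the resulting Behavioral Security Game~\cite{morshed}.

The analysis in~\cite{abdallah} shows that a pure Nash equilibrium (PNE) exists, and that the worst one can cost nearly $\exp(B)$ times the social optimum, where $B$ is the total budget. That bound is tight both with and without probability weighting, so it does not identify the damage done by the bias. It also leaves open whether selfish defenders have any good equilibrium. The equilibria in the case study of~\cite{abdallah} are found by best response dynamics, with no guarantee of convergence. For a related interdiction game without bias, Sreekumaran et al.~\cite{sreekumaran} compute equilibria by Lemke's algorithm, and prove convergence of best responses when all players have the same source and target.

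In this paper, we show that the bias changes both the efficiency and the complexity of equilibria. We work in the \emph{basic game}, where each defender has one asset and the attack probability on an edge with investment $x$ is $\exp(-x)$. This is the setting of the min-cut results and the lower bound in~\cite{abdallah}.

Efficient equilibria were previously known in other models. Anshelevich et al.~\cite{anshelevich} obtain them in cut games, and Hoefer~\cite{hoefer} derives strong equilibria of cost sharing games from linear programming duality. Players in those games have fixed requirements and minimize their payments. Our use of disjoint paths to certify stability follows that work. Here, however, the payments are fixed, and the difficulty is to find protection levels that fit every budget exactly. Fixed budgets are handled by a convex program in the donor game of Brandt et al.~\cite{brandt}, and by nested cuts in the flow markets of Jain and Vazirani~\cite{jain}. We also use nested cuts, but defenders face a packing constraint that those markets lack (Example~\ref{ex:pack}). We overcome it by adapting the cascades in Gy\H{o}ri's proof of the Gy\H{o}ri--Lov\'asz theorem~\cite{gyori,hoyer}, an argument that Chandran et al.~\cite{chandran} turned into a local search. Our hardness proof starts from the \textsc{Pure-Circuit} problem~\cite{purecircuit}, and uses threshold gates as Papadimitriou and Peng~\cite{papadimitriou} do for public goods games.

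We recall the game in Section~\ref{sec:model} and describe best responses in Section~\ref{sec:br}. The later sections establish the following results.

\begin{itemize}
\item The basic game with $\alpha=1$ has a super-strong equilibrium on every directed graph, and hence a Pareto optimal PNE. Finding it is in PLS (Theorem~\ref{thm:strong}).
\item For each rational $\alpha\in(0,1)$, the basic game may have no Pareto optimal PNE (Example~\ref{ex:star}). With an unbounded number of defenders, finding an approximate PNE is PPAD-complete (Theorem~\ref{thm:hard}). Thus any such bias takes the problem out of PLS, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.
\item For $\alpha=1$, general baseline probabilities make the problem PPAD-complete, and so does a second asset per defender (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{The Security Game Framework}\label{sec:model}

In this section, we fix notation for the game of~\cite{abdallah} with exponential attack probabilities.

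\subsection{Attack Graph and Defenders}

The attack graph is a directed graph $G=(V,\EE)$ with a source $s$ from which every node is reachable. An edge $e$ runs from $\tl(e)$ to $\hd(e)$, and $\delta(U)$ denotes the set of edges entering a node set $U$. For a vector $z$ and a set $A$ of its indices, $z(A)$ is the sum over $A$. We write $(t)_+=\max(t,0)$.

There are $K$ defenders. Defender $D_k$ has a nonempty set $V_k\subseteq V\setminus\{s\}$ of assets, with losses $L_v>0$, and a budget $B_k>0$. She chooses $x^k\in\mathbb{R}^{\EE}_{\ge0}$ with $x^k(\EE)\le B_k$. The total investment on $e$ is $x_e=\sum_kx^k_e$. An attack on $e$ succeeds with probability $\exp(-a_e-x_e)$, where $\exp(-a_e)\le1$ is the baseline probability. We use parallel edges only when $\alpha=1$, in which case subdividing them gives an equivalent game on a simple graph.

\subsection{Probability Weighting and Costs}

The defenders perceive an edge probability $p$ as $\exp(-(-\log p)^\alpha)$, where $\alpha\in(0,1]$. Give edge $e$ the \emph{length} $(a_e+x_e)^\alpha$, and let $u(v)$ be the distance from $s$ to $v$. The perceived cost of $D_k$ is
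\[
C_k(\mathbf{x})=\sum_{v\in V_k}L_v\exp(-u(v)).
\]
It is convex in $x^k$, and it equals her true expected cost when $\alpha=1$. The game is \emph{basic} if $a_e=0$ for every edge and $|V_k|=1$ for every defender.

\begin{definition}
A profile is an \emph{$\epsilon$-PNE} if no defender can lower her cost by more than $\epsilon$ on her own. It is a \emph{super-strong equilibrium} if no set of defenders has a joint deviation that lowers the cost of some member and raises the cost of no member.
\end{definition}

A super-strong equilibrium is a PNE. It is also Pareto optimal among all allocations of the pooled budget, since the set of all defenders can reach any such allocation. In computational statements, $\alpha$ is a fixed rational number, while $a_e$, $L_v$, $B_k$ and $\epsilon$ are rational inputs written in binary.

\section{Properties of Best Responses}\label{sec:br}

We first express optimality in terms of a flow. Call $(a_e+x_e)^{1-\alpha}$ the \emph{load} of edge $e$. When $\alpha=1$, every load is $1$.

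\begin{lemma}\label{lem:flow}
If $x^k$ is a best response, then $x^k(\EE)=B_k$, and there is a flow along shortest paths from $s$ to the assets of $D_k$ such that
\begin{enumerate}
\item[(i)] the amount delivered to $v\in V_k$ is proportional to $L_v\exp(-u(v))$;
\item[(ii)] the flow on each edge $e$ is at most its load, with equality if $x^k_e>0$.
\end{enumerate}
In particular, $D_k$ invests only on shortest paths to her assets.
\end{lemma}

\begin{proof}
Let $\nu$ assign to each $v\in V_k$ a distribution $\nu_v$ on the paths from $s$ to $v$, and put
\[
F(x^k,\nu)=\sum_{v\in V_k}L_v\sum_P\nu_v(P)\exp\Big(-\sum_{e\in P}(a_e+x_e)^\alpha\Big).
\]
Then $C_k=\max_\nu F$, where $F$ is convex in $x^k$ and linear in $\nu$. By the minimax theorem, some $\nu$ forms a saddle point with the given $x^k$. Each $\nu_v$ is then supported on shortest paths. Let $\phi$ send $L_v\nu_v(P)\exp(-u(v))$ along each path $P$ to $v$. The derivative of $-F$ in $x^k_e$ is $\alpha\phi_e(a_e+x_e)^{\alpha-1}$, read as $0$ when $\phi_e=0$. Some derivative is positive, so the budget is exhausted. The derivatives therefore have a common finite value $\mu>0$ on the edges with $x^k_e>0$, and are at most $\mu$ elsewhere. The required flow is $\alpha\phi/\mu$.
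\end{proof}

Convexity also gives an upper bound on the complexity of the game.

\begin{lemma}\label{lem:ppad}
For every fixed rational $\alpha\in(0,1]$, finding an $\epsilon$-PNE is in PPAD.
\end{lemma}

\begin{proof}
Let $\Phi_k(\mathbf{x})$ minimize $C_k(z,\mathbf{x}^{-k})+\|z-x^k\|^2$ over the strategies $z$ of $D_k$. The ellipsoid method approximates $\Phi$ in time polynomial in the input size and the number of digits required. The costs are H\"older continuous with exponent $\alpha$ and constant $|\EE|\sum_vL_v$. By strong convexity, a uniform change of at most $\Delta$ in the objective moves its minimizer by at most $\sqrt{2\Delta}$. Hence $\Phi$ is a polynomially computable and polynomially continuous self-map of a polytope. For such maps, finding $\mathbf{x}$ with $\|\Phi(\mathbf{x})-\mathbf{x}\|\le\gamma$ is in PPAD~\cite[Proposition~2.2]{etessami}.

Optimality of $\Phi_k$ gives $C_k(\Phi_k,\mathbf{x}^{-k})\le C_k(z,\mathbf{x}^{-k})+4\gamma B_k$ for every strategy $z$. By H\"older continuity, $\mathbf{x}$ is an $\epsilon$-PNE for a suitable $\gamma$ of polynomial bit length.
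\end{proof}

\section{Analysis of Games with Non-Behavioral Defenders}\label{sec:strong}

Throughout this section, the game is basic and $\alpha=1$. The following example shows why a planner's optimum cannot simply be divided among the defenders.

\begin{example}\label{ex:pack}
Two parallel edges lead from $s$ to a node $v$, and three edges lead from $v$ to the assets of three defenders with unit budgets and losses. Total cost is minimized by placing $3/2$ on each parallel edge. A defender who invests on both parallel edges gains by moving a small amount from each to her last edge. Three undivided unit budgets cannot form two sums of $3/2$, so no PNE realizes this optimum. The construction below instead has two defenders pay for one parallel edge each, while the third pays for her last edge.
\end{example}

We will build nested node sets $U_1\supset U_2\supset\cdots$ and invest equally on the edges entering each set. The money will travel to these edges from the assets along edge-disjoint trees.

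\subsection{Forests and Payments}

Let $\beta(v)\ge0$ be the total budget of the defenders whose asset is $v$. Fix a nonempty $U\subseteq V\setminus\{s\}$.

A \emph{forest} on $U$ is a set of edges with heads in $U$ that contains $\delta(U)$. The edges of $\delta(U)$ are its \emph{roots}. Every other forest edge $f$ is given a \emph{parent}, a forest edge whose head is $\tl(f)$, in such a way that following parents leads to a root. Let $T(f)$ consist of $f$ and its descendants. The \emph{trees} are the sets $T(c)$ with $c\in\delta(U)$. They are edge-disjoint, but they may share or repeat nodes. Let $R(f)$ be the tree containing $f$ with $T(f)$ removed.

Given \emph{debts} $d_c\ge0$ on the roots, a \emph{payment} of $d$ is a vector $\pi\ge0$ on the forest edges with
\[
\pi(T(c))=d_c\quad(c\in\delta(U)),\qquad \sum_{\hd(e)=v}\pi_e\le\beta(v)\quad(v\in U).
\]
By the supply and demand form of Hall's theorem, a payment exists if and only if the total debt of every union $Z$ of trees is at most $\beta(\hd(Z))$.

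Node $v$ \emph{pays through} $e$ if $\hd(e)=v$ and $\pi_e>0$. It is \emph{spent} if its constraint above holds with equality. A set $A$ of forest edges is \emph{settled} if all nodes of $\hd(A)$ are spent and pay only through $A$. Equivalently, $\pi(A)=\beta(\hd(A))$. Unions of settled sets are settled, and whether a union of trees is settled does not depend on the choice of $\pi$.

The \emph{closure} $\overline A$ is obtained by repeating the following step as long as possible: if a node of $\hd(A)$ pays through an edge $e\notin A$, add the whole tree containing $e$ to $A$. The result does not depend on the order of the steps. It is settled exactly when all its heads are spent.

\subsection{Cascades}

Fix debts $d$ that can be paid on some forest on $U$. We write $d+\tau$ for the debts $d_c+\tau$.

\begin{definition}
A \emph{cascade} of length $r\ge0$ consists of a number $\tau\ge0$, a forest, a payment $\pi$ of $d+\tau$, and forest edges $f_1,\dots,f_r$. Let $S_0$ be the largest settled union of trees, and let $S_i=\overline{S_{i-1}\cup R(f_i)}$. We require that $S_0\ne\emptyset$ and that, for $1\le i\le r$,
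\begin{enumerate}
\item[(C1)] $\tl(f_i)\in\hd(S_{i-1})$, and the parent of $f_i$ is not in $S_{i-1}$;
\item[(C2)] $S_i$ is settled, and $f_i\notin S_i$.
\end{enumerate}
The cascade is \emph{final} if every edge with tail in $\hd(S_r)$ and head in $U$ is a forest edge whose parent lies in $S_r$.
\end{definition}

A cascade of length $0$ exists: start from a forest that pays $d$, and raise $\tau$ until one of Hall's inequalities is tight. The sets $S_i$ grow strictly, since $S_i$ gains the parent of $f_i$, so $r\le|\EE|$.

By induction on $i$, the part of any tree outside $S_i$ is either empty or equal to $T(f)$ for a single edge $f$. We call this edge a \emph{front} of $S_i$. Every front is a root or one of $f_1,\dots,f_i$, and $f_i$ is a front when $i\ge1$.

Let $m_0$ be the number of trees in $S_0$, and let $m_i=\pi(T(f_i))$ for $i\ge1$. The \emph{score} of the cascade is
\[
(\tau,\,-m_0,\,|S_0|,\,-m_1,\,|S_1|,\,\dots,\,-m_r,\,|S_r|).
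\]
Scores are ordered lexicographically, with a proper prefix counted as smaller. Since $S_i$ is settled,
\begin{equation}\label{eq:count}
\beta(\hd(S_i))=\sum_{c\in\delta(U)}(d_c+\tau)-\sum_{f\text{ a front of }S_i}\pi(T(f)).
\end{equation}
Given the forest, the edges $f_i$ and the sets $S_i$, this equation determines $\tau,m_1,\dots,m_r$ in turn. Hence there are only finitely many scores.

The next result says that an edge satisfying (C1) can either extend the cascade or be removed from the forest.

\begin{lemma}\label{lem:extend}
Consider a cascade of length $i-1$ and a forest edge $f$ that satisfies (C1) in place of $f_i$. Replace $\pi$ by a payment minimizing $\pi(T(f))$ among those that agree with $\pi$ on $S_{i-1}$. Then one of the following holds:
\begin{enumerate}
\item[(a)] appending $f$ gives a cascade;
\item[(b)] $\pi(T(f))=0$, and deleting $T(f)$ leaves a cascade of length $i-1$.
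\end{enumerate}
In both cases, $S_0,\dots,S_{i-1}$ and the old entries of the score are unchanged.
\end{lemma}

\begin{proof}
The nodes of $\hd(S_{i-1})$ still pay exactly as before. Thus the replacement preserves $S_0,\dots,S_{i-1}$, and by \eqref{eq:count} it preserves the score. By (C1), $T(f)$ is disjoint from $S_{i-1}$. Put $A=S_{i-1}\cup R(f)$ and suppose that (a) fails. Then, while forming $\overline A$, we meet a head $v$ that is not spent or that pays through $T(f)$. Stop the first time this happens.

Tracing back the added trees gives edges $e_0,e_1',e_1,\dots,e_n',e_n$, with $n\ge0$, such that $e_0\in R(f)$ and $\hd(e_n)=v$. For $j\ge1$, the node $\hd(e_{j-1})$ pays through $e_j'$, and $e_j'$ and $e_j$ lie in the same added tree. These trees are distinct and do not contain $f$. Each head involved is not spent or pays through an edge outside $S_{i-1}$, so none of these edges lies in $S_{i-1}$.

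Suppose that $\pi(T(f))>0$. Increase $\pi$ by a small amount on each $e_j$, and decrease it by that amount on each $e_j'$. Also decrease it by that amount on one edge of $T(f)$ with positive payment, chosen with head $v$ if $v$ is spent. The result is a payment that contradicts minimality. Hence $\pi(T(f))=0$, and $v\in\hd(\overline A)$ is not spent.

Now delete $T(f)$. It contains none of $f_1,\dots,f_{i-1}$, because their parents lie in $S_{i-1}$. It remains to check that $S_0$ does not grow. A newly settled union $Z$ of trees would have to contain the shortened tree $R(f)$. Then $S_{i-1}\cup Z$ would be settled, and every tree added in forming $\overline A$ would lie in $Z$. This would make $v$ spent, a contradiction.
\end{proof}

\begin{lemma}\label{lem:improve}
From a cascade that is not final, one can construct a cascade of higher score by solving $O(|\EE|)$ linear programs. In particular, a final cascade exists.
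\end{lemma}

\begin{proof}
Let $f$ be an edge that violates finality. If $f$ is a forest edge, apply Lemma~\ref{lem:extend} with $i=r+1$. In case (a) we are done. In case (b) the score is unchanged, and $f$ is no longer in the forest.

So suppose that $f$ is outside the forest, and let $i$ be the least index with $\tl(f)\in\hd(S_i)$. We show by induction on $i$ that the initial part $(\tau,\dots,-m_i,|S_i|)$ of the score can be increased. Attach $f$, with payment $0$, as a child of an edge of $S_i$ with head $\tl(f)$. Adding an edge cannot decrease $\beta(\hd(Z))$ for a union $Z$ of trees, so no union of trees becomes newly settled.

Let $i=0$, and discard $f_1,\dots,f_r$. If no nonempty union of trees is settled any longer, all of Hall's inequalities are strict, and we raise $\tau$ until one is tight. Otherwise $m_0$ has decreased, or $S_0$ consists of the same trees and has gained the edge $f$. In each case the score rises.

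Let $i\ge1$, and discard $f_i,\dots,f_r$. The parent of $f$ is outside $S_{i-1}$ by the choice of $i$. We therefore have a cascade of length $i-1$ with the same sets $S_0,\dots,S_{i-1}$. Apply Lemma~\ref{lem:extend} to the edge $f_i$, keeping $\pi$ if it is already a minimizer. In case (a), either $m_i$ decreases, or $\pi$ is unchanged and the new $S_i$ contains the old one together with $f$. In case (b), $f_i$ is now outside the forest and has its tail in $\hd(S_{i-1})$, so the induction hypothesis applies to it.

Finally, there are finitely many scores, and a cascade of highest score is final.
\end{proof}

A final cascade lets us pass from $U$ to a smaller set.

\begin{lemma}\label{lem:peel}
A final cascade yields a set $U'\subsetneq U$ and a forest on $U$ with a payment of $d+\tau$ such that
\begin{enumerate}
\item[(i)] every node of $U\setminus U'$ is spent and is the head of a forest edge;
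\item[(ii)] all edges entering $U'$ are in the forest and lie in distinct trees, and no forest edge leaves $U'$;
\item[(iii)] $|\delta(X)|>|\delta(U')|$ whenever $U'\subsetneq X\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U'=U\setminus\hd(S_r)$, so that (i) holds. An edge entering $U'$ is not in $S_r$. By finality, it is a root or a forest edge with parent in $S_r$. It is therefore the unique front of its tree.

A forest edge leaving $U'$ has its parent outside $S_r$, so it is itself outside $S_r$. Its head lies in $\hd(S_r)$, so it carries no payment, and by finality it has no children. Deleting these edges gives (ii) and preserves (i).

We prove (iii) in the forest before this deletion. Suppose that $U'\subseteq X\subseteq U$ and $|\delta(X)|\le|\delta(U')|$. Call a tree \emph{live} if it contains an edge entering $U'$. There are $|\delta(U')|$ live trees. Every tree starts outside $U$, so any forest edge with head in $X$ enters $X$ or has an ancestor that does. Consequently, each live tree has exactly one edge entering $X$, and the other trees have no head in $X$.

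We claim that $\hd(S_i)\cap X=\emptyset$ for all $i$. Trees contained in $S_i$ are not live. By induction, it therefore suffices to consider $R(f_i)$ when $i\ge1$ and the tree of $f_i$ is live. The edge of that tree entering $U'$ lies in $T(f_i)$, while $\tl(f_i)\in\hd(S_{i-1})$ lies outside $X$. Thus the only edge of the tree entering $X$ lies in $T(f_i)$, and $R(f_i)$ has no head in $X$. The claim for $i=r$ gives $X=U'$.
\end{proof}

\subsection{Existence of a Super-Strong Equilibrium}

We now apply Lemma~\ref{lem:peel} repeatedly.

\begin{theorem}\label{thm:strong}
The basic game with $\alpha=1$ has a super-strong equilibrium for every attack graph and all positive budgets and losses. For rational budgets, finding one exactly is in PLS.
\end{theorem}

\begin{proof}
\emph{Construction.} Start with $U_1=V\setminus\{s\}$ and zero debts. In stage $j$, apply Lemmas~\ref{lem:improve} and~\ref{lem:peel} to $U_j$, obtaining $\tau_j$, a set $U_{j+1}$, a forest and a payment $\pi$. By (ii), the subtrees $T(c)$ with $c\in\delta(U_{j+1})$ form a forest on $U_{j+1}$. Give $c$ the debt $\pi(T(c))$, which this forest can pay. Stop when $U_{j+1}$ is empty.

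Let $W_j=U_j\setminus U_{j+1}$ and $W_0=\{s\}$. From stage $j$, keep the forest edges with heads in $W_j$, together with their payments. A kept edge with tail in $W_i$, where $i\ge1$, retains the parent it had in stage $i$. We obtain a single forest on $U_1$ in which every node is spent and is the head of some edge. No edge of this forest goes from $W_j$ to $W_i$ with $i<j$.

Consider one of its trees. Let $c_1,\dots,c_n$ be its edges in $\delta(U_1),\dots,\delta(U_n)$, where $n$ is the last stage that it reaches. Every edge of the tree with head in $U_j$ equals or descends from $c_j$. Let $P_j$ be the total payment on its edges with heads in $W_j$. The debt passed on after stage $j$ is $\sum_{i\le j}(\tau_i-P_i)$. This is nonnegative for all $j$, and zero for $j=n$. We can therefore use $P_1,P_2,\dots$, in this order, to invest $\tau_1$ on $c_1$, then $\tau_2$ on $c_2$, and so on. In doing so, $P_j$ is used only on $c_1,\dots,c_j$. Divide the payments of each node among its defenders in proportion to their budgets.

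This defines a profile that exhausts all budgets. Put $u(v)=\tau_1+\dots+\tau_j$ for $v\in W_j$. Then
\[
x_e=\sum_{j:\,e\in\delta(U_j)}\tau_j=\big(u(\hd(e))-u(\tl(e))\big)_+ .
\]
Every walk from $s$ to $v$ has length at least $u(v)$, with equality for the chain of ancestors of a forest edge with head $v$. Hence $u$ is the distance function.

\emph{A counting inequality.} Call an edge from $W_i$ to $W_j$ \emph{rising} if $i<j$, and \emph{level} if $i=j$. For a nonempty $X\subseteq U_1$, property (iii) gives
\[
\sum_{j\ge1}\Big(\big|\delta\big(U_{j+1}\cup(X\cap W_j)\big)\big|-|\delta(U_{j+1})|\Big)>0.
\]
A rising edge contributes $1$ to this sum if it enters $X$, and $-1$ if it leaves $X$. A level edge contributes $1$ if it enters $X$. All other contributions are zero. Thus
\begin{equation}\label{eq:strict}
\#\{\text{rising or level edges entering }X\}>\#\{\text{rising edges leaving }X\}.
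\end{equation}

\emph{Stability.} Let a coalition deviate, producing totals $x'$ and distances $u'$, and suppose that $u'\ge u$ at the assets of its members. For each tree to which the coalition paid, choose an edge of the latest stage through which it paid, and take the chain from the root to that edge. These chains $Q_1,Q_2,\dots$ are edge-disjoint shortest walks under $x$. They end at assets $t_1,t_2,\dots$ of members, and they carry the entire budget of the coalition. Therefore
\[
\sum_iu(t_i)\le\sum_iu'(t_i)\le\sum_ix'(Q_i)\le\sum_ix(Q_i)=\sum_iu(t_i).
\]
Equality holds throughout. So $u'(t_i)=u(t_i)$, the chains are also shortest walks under $x'$, and $x'=x$ off the chains.

Let $X=\{v:u'(v)>u(v)\}$. A rising or level edge $e$ entering $X$ satisfies
\[
x'_e\ge u'(\hd(e))-u'(\tl(e))>u(\hd(e))-u(\tl(e))=x_e,
\]
so it lies on a chain. A chain edge $e$ leaving $X$ satisfies
\[
u(\hd(e))-u(\tl(e))>u'(\hd(e))-u'(\tl(e))=x'_e\ge0,
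\]
so it is rising. The chains begin and end outside $X$, and thus leave $X$ as often as they enter it. This contradicts \eqref{eq:strict} unless $X=\emptyset$. Hence no member gains.

\emph{Local search.} Let $Q$ be a common denominator of the budgets. In each stage, \eqref{eq:count} with $i=0$ determines $\tau$ through a division by $m_0\le|\EE|$. For fixed $\tau$, the linear programs for $\pi$ are flow problems, which have integral optima for integral data. We may thus require $\tau$ and all payments in stage $j$ to be multiples of $1/(Q\,(|\EE|!)^j)$. They are bounded by the total budget, so they have polynomial bit length.

A state is a list of final cascades for stages $1,\dots,j-1$, followed by a cascade for stage $j$. States can be checked in polynomial time, and an initial state can be computed. Order them first by $j$ and then by the last score. This order is represented by an integer of polynomial bit length. If the last cascade is not final, Lemma~\ref{lem:improve} gives a better state in polynomial time. If it is final and $U_{j+1}\ne\emptyset$, we append a cascade of length $0$ for the next stage. Every local optimum therefore completes the construction.
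\end{proof}

\begin{remark}
On the line graph that gives the lower bound in~\cite{abdallah}, the only Pareto optimal allocation places everything on the first edge. For unbiased defenders, the factor of nearly $\exp(B)$ on that graph thus comes entirely from the choice of equilibrium. In general, Theorem~\ref{thm:strong} does not minimize total cost, as Example~\ref{ex:pack} shows.
\end{remark}

\section{Analysis of Games with Behavioral Defenders}\label{sec:hard}

We first observe that the existence statement in Theorem~\ref{thm:strong} fails for every $\alpha<1$.

\begin{example}\label{ex:star}
Consider a basic game with one edge from $s$ to $v$, followed by separate edges to the assets of $K\ge2$ defenders with unit budgets. Let $\alpha<1$. By strict concavity, the investment on a defender's last edge in a PNE is at most that on $(s,v)$, with equality if she contributes to $(s,v)$. If one defender contributed nothing, $(s,v)$ would carry at least $1$, and then nobody could contribute. So everyone contributes, and the unique PNE has $K/(K+1)$ on every edge. If all defenders move the same small amount to $(s,v)$, all perceived and true costs fall. Each asset has true attack probability above $\exp(-2)$, compared with $\exp(-K)$ in the equilibrium of Theorem~\ref{thm:strong}.
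\end{example}

We now turn to the computational effect of the bias.

\subsection{From Circuits to Games}

An instance of \textsc{Pure-Circuit} has variables with values in $\{0,1,\bot\}$, each of which is the output of exactly one gate. The variables of a gate are distinct. A NOT gate negates an input in $\{0,1\}$. A NAND gate outputs $1$ if some input is $0$, and outputs $0$ if both are $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if it lies in $\{0,1\}$. There are no other constraints. Finding a satisfying assignment is PPAD-complete, even if every variable is the input of exactly one gate~\cite[Corollary~2.3]{purecircuit}.

We convert an instance into a \emph{threshold circuit}, whose gates have a type $\sigma\in\{1,2\}$ and one or two inputs. Each variable becomes a gate. The output of a NOT or NAND has type $1$ and keeps its inputs. For each PURIFY, a new gate of type $1$ reads the input, and the two outputs, of types $1$ and $2$, read the new gate. No gate reads itself, and each gate has at most two readers.

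A \emph{design} replaces each gate $g$ by a fixed gadget, depending only on its type and its number of inputs. A gadget has its own defenders and an output node $o_g$, and all paths from $s$ to $o_g$ stay inside it. Gadgets share the source. They are otherwise joined only by edges from an output node into a reader's gadget, which we count as part of the latter. Put
\[
y_g=u(o_g),\qquad z_g=\min\{y_{g'}:g'\text{ is an input of }g\}.
\]
An edge is \emph{relevant} to a defender if it lies on a path from $s$ to one of her assets. We require each edge to be relevant to at most three defenders.

A profile is \emph{stable at $g$} if all defenders invest only on edges relevant to them, and the defenders of all gates within undirected distance $3$ of $g$ play best responses. The design is \emph{correct} if there are rational numbers $\lambda_0<\lambda_1<\lambda_2$ such that every profile stable at a gate $g$ of type $\sigma$ satisfies
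\begin{equation}\label{eq:gate}
z_g\le\lambda_{\sigma-1}\ \Longrightarrow\ y_g>\lambda_2,\qquad\qquad
z_g\ge\lambda_\sigma\ \Longrightarrow\ y_g<\lambda_0 .
\end{equation}

\begin{lemma}\label{lem:reduce}
For every correct design, there is $\epsilon_0>0$ such that finding an $(\epsilon_0/K)$-PNE of its games is PPAD-hard. If defenders may invest only on edges relevant to them, finding an $\epsilon_0$-PNE is PPAD-hard.
\end{lemma}

\begin{proof}
Call an investment on an edge irrelevant to the investor \emph{waste}. Let $\Omega$ be the total waste in an $\epsilon$-PNE, and let $\bar B$ be the largest budget in the design. At most $3\Omega/(6\bar B)$ defenders have more than $6\bar B$ of waste on their relevant edges. Together these defenders waste at most $\Omega/2$. Any other defender has boundedly many relevant edges, each with bounded investment. Spreading her own waste $\omega$ evenly over them lowers her cost by at least $c\omega$, for a constant $c>0$. Hence $\Omega\le\Omega/2+K\epsilon/c$. This gives $\Omega\le2\epsilon_0/c$ in the first setting, while $\Omega=0$ in the second.

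We claim that, for small $\epsilon_0$, every gate satisfies \eqref{eq:gate} with the stronger conclusions $y_g>\lambda_2+\epsilon_0$ and $y_g<\lambda_0-\epsilon_0$. Otherwise, take counterexamples with $\epsilon_0\to0$. Gates have only finitely many possible neighborhoods of radius $6$. Along a subsequence, the neighborhood of the offending gate $g$ is therefore fixed, and the relevant investments of the defenders within distance $5$ converge. Let all other investments be zero. Since the waste tends to zero and the costs are continuous, the limit profile is stable at $g$. It violates \eqref{eq:gate}, a contradiction.

Compute each $y_g$ to within $\epsilon_0/2$. Assign $0$ if the estimate is at most $\lambda_0-\epsilon_0/2$, assign $1$ if it is at least $\lambda_2+\epsilon_0/2$, and assign $\bot$ otherwise. By the claim, a gate of either type receives $1$ if some input receives $0$, and receives $0$ if all inputs receive $1$. This verifies NOT, NAND and the copying condition of PURIFY. If the new gate of a PURIFY has $y\ge\lambda_1$, its reader of type $1$ receives $0$. Otherwise its reader of type $2$ receives $1$. All constraints hold.
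\end{proof}

\subsection{Hardness for Every Level of Bias}

Our gadget has two defenders. A \emph{helper} holds one route at a nearly constant length, which serves as the threshold. When all inputs exceed the threshold, the attack on a second defender, the \emph{switch}, moves to the helper's route. The switch then takes over part of the helper's spending, which leaves her less money for the output.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in(0,1)$. Finding an $\epsilon$-PNE of the basic game is PPAD-complete. There is $\epsilon_0>0$ such that hardness holds for $\epsilon=\epsilon_0/K$, with unit losses and bounded integer budgets, on acyclic graphs of bounded depth in which all nodes except $s$ have bounded degree and every asset has one incoming edge. If defenders may invest only on edges relevant to them, hardness holds for $\epsilon=\epsilon_0$. All bounds and $\epsilon_0$ depend only on $\alpha$.
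\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:ppad} and~\ref{lem:reduce}, it suffices to give a correct design of the stated form.

\emph{Constants.} Let $q=1/\alpha$, $B=2^qM+3/2$ and $\rho_0=(B/(M+1))^\alpha$. As $M\to\infty$, we have $\rho_0\to2$. Fix $M$ so that
\[
\rho_0\ge1,\qquad B^{1-\alpha}<M,\qquad(2-\rho_0/2)^q<3/2 .
\]
Put $\lambda_i=1+2i\eta$ and $\kappa=1/(2\lambda_2)$. By the last inequality, we can fix a rational $\eta>0$ so small that
\begin{equation}\label{eq:eta}
M(2\lambda_2^2)^q+(2\lambda_2^2-\kappa\rho_0)^q<B .
\end{equation}

\emph{The gadget.} Let $N$ be a large integer, and measure path lengths and money in units of $N$. A \emph{link of width} $\omega$ is a path of $\lceil N\omega^{-1/(q-1)}\rceil$ edges. Suppose that its edges carry equal investments and its total length is $\ell$. A direct calculation shows that, in the limit $N\to\infty$,
\begin{equation}\label{eq:link}
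\text{the link costs }\omega\ell^q,\qquad\text{and its edges have load }\omega\ell^{q-1}.
\end{equation}
The gadget of a gate of type $\sigma$ has nodes $o,m,b,t,h,t',h'$, joined as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Connection & Construction\\
\hline
$s\to t$ & the \emph{main link}, of width $M$\\
$m\to t$ and $s\to b$ & links of width $1$\\
$s\to h$ & a link of width $1/\eta$\\
$b\to m$, $b\to h$, $t\to t'$, $h\to h'$ & single edges\\
$o_{g'}\to m$ for each input $g'$ & single edges\\
\hline
\end{tabular}
\end{center}
The output $o$ is the node nearest to a fraction $\kappa$ of the way along the main link. The switch has asset $t'$ and budget $B$. The helper has asset $h'$ and budget $(1+1/\eta)\theta^q$, where $\theta=\lambda_\sigma-\eta>1$. Unscaled budgets are rounded up to integers, and both losses are $1$. For fixed $N$, the resulting graph has all the stated properties.

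\emph{Passing to the limit.} Suppose that for arbitrarily large $N$, some profile stable at a gate $g$ violates \eqref{eq:gate}, in units of $N$. Take the flows of Lemma~\ref{lem:flow} for the defenders within distance $3$. Treat the two parts of a main link as separate links for the moment. Each flow is constant along a link. If all defenders to whom a link is relevant best respond, the load of each of its edges is the largest of their flows. Its edges then carry equal investments. This applies to every link of a gate within distance $2$, and to the links $m\to t$ at distance $3$.

Each link has $\Theta(N)$ edges and unscaled investment $O(N)$, so any flow on it is bounded. Every path from $s$ to an asset uses a link, so all the flows are bounded. Each single edge is relevant to only one defender. By Lemma~\ref{lem:flow}(ii), it carries a bounded unscaled investment, and its scaled length and cost tend to zero.

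Pass to a subsequence on which the neighborhood of $g$ is fixed and all these lengths, payments and flows converge. In the limit, single edges have zero length and cost, and \eqref{eq:link} is exact. Budgets are exhausted, flows use shortest paths and respect loads, and a defender who pays for a link has flow equal to its load. Also, \eqref{eq:gate} is still violated. We derive a contradiction in three steps.

\emph{Step 1: only the switch pays for the main link.} Consider a gate within distance $2$ of $g$, and let $\rho=u(t)$. By paying for the main link and for $m\to t$, the switch can guarantee distance $\rho_0$ on her own. Thus $\rho\ge\rho_0\ge1$.

The second part of the main link is relevant only to her, so its load is her flow. This is at most the load of the first part. The whole link has length at least $1$, so by \eqref{eq:link} the first part has load at least $M$. The flow of a reader on that part continues through the reader's own link $m\to t$. That link costs at most $B$, and so has load at most $B^{1-\alpha}<M$. Hence no reader pays for the first part. The switch therefore does, the two loads agree, and the main link is a shortest path to $t$. Consequently,
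\begin{equation}\label{eq:out}
y=\kappa\rho\ge\kappa\rho_0,\qquad\text{and the switch pays }M\rho^q\text{ for the main link.}
\end{equation}

\emph{Step 2: the helper fixes the threshold.} Now consider $g$ itself. Let $\ell$ be the length of $s\to b$, and let $\Delta$ be the amount that the switch pays for this link. Then $u(m)=\min(z_g,\ell)$. The link $m\to t$ is relevant only to the switch, so its length is $\ell'=(\rho-u(m))_+$. By Step 1, she pays nothing in the gadgets of her inputs. Her budget equation is
\begin{equation}\label{eq:budget}
M\rho^q+(\rho-u(m))_+^q+\Delta=B .
\end{equation}

The helper can guarantee distance $\theta$, so $\ell\ge u(h)\ge\theta>1$. Suppose that $\Delta>0$. Then $u(m)=\ell$, and the switch sends flow $\ell^{q-1}$ through $s\to b$ and onward through $m\to t$. It follows that $\ell'\ge\ell$ and $\rho\ge2$. By \eqref{eq:budget}, $\Delta\le1/2$.

In all cases, then, $\Delta\le1/2<\ell^q$. So the helper pays for part of $s\to b$, and she also pays for $s\to h$. Both links lie on shortest paths to $h$, and both have length $\ell$. Her budget equation reads $(1+1/\eta)(\ell^q-\theta^q)=\Delta$. Since $(\theta+\eta)^q-\theta^q\ge\eta$, we obtain
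\[
\lambda_{\sigma-1}<\theta\le\ell<\theta+\eta=\lambda_\sigma .
\]

\emph{Step 3: the switch negates its input.} If $z_g\ge\lambda_\sigma$, all of her flow into $m$ comes through $s\to b$. The load of $m\to t$ is then at most that of $s\to b$, so $\ell'\le\ell$. Thus $\rho\le2\ell<2\lambda_2$, and $y_g<1=\lambda_0$.

If $z_g\le\lambda_{\sigma-1}$, then $s\to b$ is on none of her shortest paths, so $\Delta=0$. Applying \eqref{eq:out} to the inputs gives $u(m)=z_g\ge\kappa\rho_0$. Comparing \eqref{eq:budget} with \eqref{eq:eta} yields $\rho>2\lambda_2^2$, and so $y_g>\lambda_2$.

Thus \eqref{eq:gate} holds in the limit, a contradiction. The design is therefore correct for some fixed $N$, with unscaled thresholds $N\lambda_0,N\lambda_1,N\lambda_2$.
\end{proof}

\begin{remark}
Every asset in these graphs has one incoming edge. If $\alpha=1$, investing everything on that edge adds $B_k$ to the distance of the asset, and no strategy adds more. On the same graphs with the same budgets, unbiased defenders therefore have dominant strategies.
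\end{remark}

\section{Beyond the Basic Game}\label{sec:sharp}

By Lemma~\ref{lem:ppad} and Theorem~\ref{thm:strong}, finding an $\epsilon$-PNE of the basic game with $\alpha=1$ is in $\mathrm{PPAD}\cap\mathrm{PLS}$, which equals the class CLS~\cite{fearnley}. We now show that neither restriction in the definition of the basic game can be dropped from this conclusion, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

\begin{proposition}\label{prop:sharp}
Let $\alpha=1$. Finding an $\epsilon$-PNE is PPAD-complete on acyclic graphs of bounded depth in each of the following settings:
\begin{enumerate}
\item[(a)] one asset per defender, with general baseline probabilities;
\item[(b)] two assets per defender, with all baseline probabilities equal to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We again give correct designs, now with $\eta=1/1000$. A \emph{bundle} is a set of parallel edges with equal $a_e$. Best responses invest only on shortest paths. Thus, when all its investors best respond, the edges of a bundle carry equal investments. By Lemma~\ref{lem:flow}, a defender sends one unit of flow through every edge on which she invests.

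(a) Keep the layout of Theorem~\ref{thm:hard}, with $\lambda_i=1+2i\eta$ and $\theta=\lambda_\sigma-\eta$, but omit $t'$ and $h'$. Use bundles of $44$ edges for $s\to o$, two edges for $m\to t$, one edge for $s\to b$, and $1000$ edges for $s\to h$. Use bundles of $45$ edges for $o\to t$, $b\to m$, $b\to h$ and each $o_{g'}\to m$. Set $a_e=1-5\eta$ on $s\to o$, set $a_e=5\eta$ on $o\to t$, and set $a_e=0$ elsewhere. The switch has asset $t$ and budget $1/2$. The helper has asset $h$ and budget $1001\theta$. Both losses are $1$.

Consider a profile stable at $g$. Each bundle of size $45$ in its gadget is relevant to one defender, whose flow through it is at most $44$. These bundles therefore carry no investment. Let $\xi$ be the investment per edge of $s\to o$. Each reader has flow at most $2$ there, so the switch alone pays for at least $40$ of these edges. Hence $\xi\le1/80$, and the same bound holds at the inputs of $g$. Moreover, $y_g=1-5\eta+\xi$ and $u(t)\le1+\xi$, with equality if $\xi>0$.

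Let $\ell=u(b)$. The helper can guarantee $\ell\ge\theta$, and the switch pays $\Delta\le1/2$ for $s\to b$. As in Step 2 above, $1001(\ell-\theta)=\Delta$, so $\lambda_{\sigma-1}<\ell<\lambda_\sigma$.

If $z_g\ge\lambda_\sigma$, the flow of the switch into $m$ is at most $1$, so $m\to t$ carries no investment. Then $u(t)\le\ell<1+4\eta$, which gives $\xi<4\eta$ and $y_g<\lambda_0$.

If $z_g\le\lambda_{\sigma-1}$, then $\Delta=0$ and $u(m)\ge1-5\eta$. The switch pays at most $2(\xi+5\eta)$ for $m\to t$. She invests on at most two edges in the gadgets of her inputs. Therefore
\[
\tfrac12\le44\xi+2(\xi+5\eta)+\tfrac{2}{80}.
\]
This gives $\xi>10\eta$ and $y_g>\lambda_2$.

(b) Put $\lambda_i=(i+1)\eta$. The gadget has an edge $s\to o$, a bundle of four edges $s\to m$, and an edge $o_{g'}\to m$ for each input. Its single defender has budget $4\lambda_\sigma$ and assets $o$ and $m$, with losses $1$ and $9/2$.

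When all investments are relevant, the budgets give $u(o)\le36\eta$ and $u(m)\le3\eta$. The flow of a best response then delivers to $m$ and to $o$ in the ratio $\frac92\exp(u(o)-u(m))$, which lies in $(4,5)$. At most $1$ is delivered to $o$, so less than $5$ is delivered to $m$.

Suppose that the defender invested on a route through an input. That route would be a shortest path to $m$ of positive length. She would then also invest on all four edges $s\to m$, and deliver at least $5$ to $m$. So she invests only on her own five edges out of $s$. In a profile stable at $g$, the same holds for the readers of $g$.

If $y_g>0$, she delivers $1$ to $o$ and more than $4$ to $m$. Some flow then uses an input, so $u(m)=z_g$ and $y_g=4\lambda_\sigma-4z_g$. If $y_g=0$, her whole budget lies on $s\to m$, so $\lambda_\sigma=u(m)\le z_g$. In both cases,
\begin{equation}\label{eq:two}
y_g=4(\lambda_\sigma-z_g)_+,
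\end{equation}
which implies \eqref{eq:gate}.
\end{proof}

The last gadget also shows, without any complexity assumption, that best response dynamics can fail to converge when defenders have two assets.

\begin{example}
Arrange three gadgets from part (b), each of type $1$ with one input, in a ring. Start with no investments and let the defenders best respond one at a time. Each move follows \eqref{eq:two}. Thus all outputs stay in $\{0,4\lambda_1\}$, and the mover sets her output to the value that her input does not have. No assignment on an odd ring has this property at every gate. Hence the dynamics do not converge under any order in which each defender moves infinitely often.
\end{example}

\section{Summary of Findings}

We compared biased and unbiased defenders in the basic game, with one asset each and attack probabilities $\exp(-x)$. First, unbiased defenders always have an equilibrium that resists every coalition, and a local search finds it. Second, for any $\alpha<1$ there are graphs on which no equilibrium is Pareto optimal. Third, for every fixed rational $\alpha<1$, finding an approximate equilibrium is PPAD-complete, even on graphs where unbiased defenders have dominant strategies. Finally, general baseline probabilities or a second asset cause the same hardness without bias.

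We have not shown that the local search takes polynomially many steps, and whether the unbiased basic game can be solved in polynomial time remains open. The Gy\H{o}ri--Lov\'asz theorem had the same status until the recent algorithm of Hajiaghayi et al.~\cite{hajiaghayi}. That algorithm takes the sizes of the parts as input, whereas our levels $\tau_j$ must be found together with the trees. Our hardness results also use many defenders, and we leave open the basic game with $\alpha<1$ and a fixed number of them.

\end{document}
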